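# How many labels does the sequential D-criterion need? A sharp log-star law for finite pools

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based active learning often labels next the subject that most increases the determinant of the information matrix. We ask how many labels this rule needs to match the best $k$ subjects in a finite pool. Let $p$ be the number of variables and $q=\min(k,p)$. For every pool and every positive definite initial information matrix, we prove that

$$q\log^* q+(2\log2)\,k+O\big(\sqrt{kq\log(ek/q)}\big)$$

labels suffice, where $\log^*$ is the iterated logarithm. Some pools require $q\log^*q+k-5q$ labels. Hence the worst ratio to the optimum, over all dimensions, is $\log^*k+O(1)$. We also determine, up to absolute constants, the worst D-efficiency after $rp$ labels for every integer $r\ge1$. The upper bound on the number of labels extends, with larger constants, to logistic models whose fitted linear predictors have bounded error. Finally, we replace the log-log term in the classical iteration bound for the Fedorov–Khachiyan algorithm by a log-star term, which is sharp for pools of polynomial size.

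## 1 Introduction

When covariates are cheap and labels are expensive, a classifier has to be trained on a small part of the available subjects. A common approach is to fit a logistic model, label the subject that most increases the determinant of the information matrix, and repeat until the estimate is precise enough. Deng et al. (2009) combined this sequential D-criterion with stochastic approximation. Wang, Kwon and Chang (2019) combined it with uncertainty sampling, variable selection and a stopping rule. They stressed that, unlike an experimenter, an active learner can only use subjects that already exist. Their efficiency theorem compares the stopping time with a sample size computed from the procedure's own limiting design. It leaves open whether other subjects in the same pool would have given the same precision at a much lower cost.

The D-criterion goes back to Wynn (1970) and Dykstra (1971). When design points can be repeated, it converges to the D-optimal design. In that setting Madan et al. (2019) proved finite-sample bounds with a log-log dependence on the quality of the starting design. Without repetition, submodularity shows that $n$ steps reduce the log-determinant gap to the best $k$ subjects by a factor $e^{-n/k}$ (Nemhauser et al., 1978; Shamaiah et al., 2010). This bound never closes the gap, and the associated covering bound has a logarithmic factor that depends on the numerical data (Wolsey, 1982). Exchange and rounding methods give nearly optimal subsets of a prescribed large size (Madan et al., 2019; Allen-Zhu et al., 2021). However, those subsets need not be nested, and a label cannot be returned once it is bought.

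More is known about the first $p$ steps. A greedy choice of $p$ points has D-efficiency at least $1/p$ (Harman and Rosa, 2020; see also Çivril and Magdon-Ismail, 2009). The work closest to ours is that of Di Summa et al. (2015). They showed that after an ellipsoidal rounding of the pool, one greedy pass has worst-case efficiency of order $1/\log p$. We also borrow from them the use of flat orthogonal matrices to mislead a greedy rule.

We show that, with no rounding, every further $p$ labels replace the log-determinant gap per variable by roughly its logarithm. We construct pools on which all these reductions are sharp at once. A second argument shows that the remaining gap is closed completely after a linear number of labels. In particular, $k(\log^*k+13)$ greedily chosen subjects are at least as good as the best $k$, whatever the dimension, size or conditioning of the pool. Since $\log^*k\le4$ for every feasible $k$, this is a constant-factor guarantee in practice, although no constant factor holds for all $k$.

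Section 2 states the main results. Section 3 treats estimated coefficients, stopping rules, selected variables and optimal step lengths. Section 4 constructs the unfavorable pools, and Section 5 concludes. The remaining proofs are in the Appendix.

## 2 Method

### 2.1 Sequential D-criterion in a finite pool

Let $z_1,\dots,z_T\in R^p$ be the pool, with equal vectors allowed. Let $M_0$ be a positive definite matrix, such as the information in an initial training set. For a set $S$ of subjects, put

$$M(S)=M_0+\sum_{i\in S}z_iz_i^T,\qquad f(S)=\log\det M(S).$$

In the logistic model $P(y=1\mid x)=\mu(x^T\beta_0)$, with $\mu(u)=e^u/(1+e^u)$, we take $z_i=\dot\mu(x_i^T\beta_0)^{1/2}x_i$.

Let $S_t$ be the first $t$ selected subjects, and write

$$M_t=M(S_t),\qquad \ell_t(z)=z^TM_t^{-1}z,\qquad g_t=\max_{i\notin S_t}\ell_t(z_i).$$

We call $\ell_t(z)$ the leverage of $z$. Selecting $z$ increases $f$ by $\log(1+\ell_t(z))$, and $g_t$ is nonincreasing in $t$. An exhausted pool is padded with zero vectors.

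For $0<\theta\le1$, a selection is *$\theta$-greedy* if each step takes an unselected subject with leverage at least $\theta g_t$. The sequential D-criterion is the case $\theta=1$, with ties broken arbitrarily.

Logarithms are natural, and $\preceq$ is the Loewner order. For $x\ge1$, define

$$L_0(x)=x,\qquad L_{r+1}(x)=\max\{1,\log L_r(x)\},\qquad \log^*x=\min\{r:L_r(x)=1\}.$$

### 2.2 Number of labels and D-efficiency

Let $W(k,p)$ be the least $n$ such that every $1$-greedy selection, for every $M_0$ and every pool in $R^p$, satisfies $f(S_n)\ge\max_{|O|\le k}f(O)$.

**Theorem 1.** *Let $k,p\ge1$ and $q=\min(k,p)$.*

*(i) Every $\theta$-greedy selection satisfies $f(S_n)\ge\max_{|O|\le k}f(O)$ whenever*

$$n\ge n_\theta(k,p):=q\log^*q+\frac1\theta\Big\{(2\log2)\,k+4\log(2e^2/\theta)\sqrt{kq\log(ek/q)}\Big\}.$$

*(ii) $W(k,p)\ge q\log^*q+k-5q$.*

*(iii) If $p\ge2$ and $k$ exceeds an absolute constant, then $W(k,p)>1.04\,k$.*

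(See the Appendix for the proof.)

Since $kq\log(ek/q)\le k^2$, parts (i) and (ii) give

$$q\log^*q-4k\le W(k,p)\le q\log^*q+13k. \tag{1}$$

When $k/\{p(1+\log^*p)\}\to\infty$, the ratio $W(k,p)/k$ is at most $2\log2+o(1)$, which is about $1.39$. Part (iii) shows that this constant cannot be replaced by $1$.

The upper bound in (1) is at most $k(\log^*k+13)$ in every dimension. It therefore also applies to the Gaussian process information gain $\log\det(I+K_S)$ on a finite set: take $M_0=I$ and let the $z_i$ have Gram matrix $K$.

The unbounded ratio is caused by greediness, and not by the sequential nature of the labeling. Indeed, labeling optimal sets of sizes $1,2,4,\dots$ in turn always uses fewer than $4k$ labels.

We next fix the number of labels. The D-efficiency of $S_n$ is

$$\mathrm{Eff}_n=\Big\{\det M_n\Big/\max_{|O|\le n}\det M(O)\Big\}^{1/p}.$$

Let $\mathcal E(p,n)$ be its infimum over all $M_0$, pools and $1$-greedy selections.

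**Theorem 2.** *(i) For all integers $p,r\ge1$,*

$$\mathcal E(p,rp)\asymp\frac{1+(r-\log^*p)_+}{r\,L_{r-1}(p)},$$

*where the implied constants are absolute.*

*(ii) If $n/\{p(1+\log^*p)\}\to\infty$, then $\liminf\mathcal E(p,n)\ge1/(2\log2)>0.72$.*

(See the Appendix for the proof.)

Thus, for large $p$, the worst efficiencies after $p$, $2p$ and $3p$ labels have orders $1/p$, $1/\log p$ and $1/\log\log p$.

## 3 Stopping criterion, selected variables and step lengths

### 3.1 Estimated coefficients and stopping criterion

In a logistic model $\beta_0$ is unknown. Let $M_0$ be the information in the initial training set, and let $\hat\beta_t$ be any estimate at stage $t$, for example a shrinkage estimate. Define $\hat M_t$ and the estimated leverages by replacing $\beta_0$ with $\hat\beta_t$ in all weights. We use two conditions.

- *(A1)* $|x_i^T(\hat\beta_t-\beta_0)|\le\tau$ at every stage and for every subject, including the initial ones.
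- *(A2)* The estimated leverage of each selected subject is at least $\theta_0\in(0,1]$ times the largest one among the unlabeled subjects.

Condition (A1) holds if the covariates and the estimates are bounded. Condition (A2) allows uncertainty sampling, or any other rule, within a shortlist defined by a leverage threshold. A shortlist defined by ranks, as in Wang, Kwon and Chang (2019), need not satisfy it with a fixed $\theta_0$.

For $a,d>0$, let

$$N_d=\inf\{t:a(\det\hat M_t)^{-1/(2p)}\le d\}.$$

This is the first time that the ellipsoid $\{\beta:(\beta-\hat\beta_t)^T\hat M_t(\beta-\hat\beta_t)\le a^2\}$ has at most the volume of a ball of radius $d$.

**Corollary 1.** *Suppose that some set $O$ of $k\ge1$ subjects satisfies $a\{\det M(O)\}^{-1/(2p)}\le e^{-\tau/2}d$. On every sample path satisfying (A1) and (A2), we have $N_d\le\lceil n_\theta(k,p)\rceil$ with $\theta=\theta_0e^{-4\tau}$.*

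*Proof.* Since $|(\log\dot\mu)'|\le1$, each estimated weight is within a factor $e^\tau$ of the true one. Hence $e^{-\tau}M_t\preceq\hat M_t\preceq e^\tau M_t$, and estimated leverages are within a factor $e^{2\tau}$ of the true ones. The selection is therefore $\theta$-greedy. By Theorem 1(i), $(\det\hat M_n)^{1/p}\ge e^{-\tau}\{\det M(O)\}^{1/p}\ge a^2/d^2$ for $n\ge n_\theta(k,p)$. ∎

The set $O$ may be chosen with knowledge of $\beta_0$. The corollary concerns the cost of reaching a given size and makes no claim about coverage.

### 3.2 Selected variables

Wang, Kwon and Chang (2019) stop according to the longest axis of the ellipsoid for the selected variables. The next result covers all sets of variables at once, at the price of a factor $p$.

**Corollary 2.** *There is a constant $C_\theta$ such that, for $0<\epsilon\le1$, $k\ge1$ and $n\ge C_\theta\,p(\log^*p+k/\epsilon)$, every $\theta$-greedy selection satisfies*

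$$M_n^{-1}\preceq(1+\epsilon)M(O)^{-1}\quad\text{for all }|O|\le k.$$

(See the Appendix for the proof.)

The inequality passes to every principal submatrix, including one chosen from the data. The factor $p$ is necessary. If $M_0=I$ and the pool contains many copies of each coordinate vector, the D-criterion shares its labels equally, while $O$ may spend them all on one variable.

### 3.3 Optimal step lengths

The same phenomenon governs the algorithm of Fedorov (1972) and Khachiyan (1996) for approximate D-optimal designs and minimum-volume enclosing ellipsoids. Let $p\ge2$, and let the pool span $R^p$. Start from $V_0=T^{-1}\sum_iz_iz_i^T$. At iteration $t$, choose $z$ attaining $\bar g_t=\max_iz_i^TV_t^{-1}z_i$ and set

$$V_{t+1}=(1-a_t)V_t+a_tzz^T,\qquad a_t=\frac{\bar g_t-p}{p(\bar g_t-1)}.$$

Stop when $\bar g_t\le(1+\epsilon)p$. The standard iteration bound is $O(p\log\log T+p/\epsilon)$ (Todd, 2016, Chapter 3).

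**Theorem 3.** *For $0<\epsilon\le1$, the algorithm stops within $p\log^*T+Cp/\epsilon$ iterations, where $C$ is absolute. For every $p\ge2$, there is a pool with $T\le3p^3$ on which it needs at least $p(\log^*p-4)$ iterations, even for $\epsilon=1$.*

(See the Appendix for the proof.)

Since $\log^*(3p^3)=\log^*p+O(1)$, the two bounds differ by $O(p)$ for fixed $\epsilon$.

## 4 Synthesized pools

### 4.1 A hierarchical pool

We construct $R+1$ orthogonal bases. The D-criterion will exhaust $R$ poor bases before it touches the good one.

Put $A=1000$. Take $P_1\ge8A$, let $P_{h+1}=e^{P_h}$, and let $R\ge1$ satisfy $P_R\le p$. We define nested partitions of $\{1,\dots,p\}$ into blocks $Q$, each carrying an integer $c_Q$.

- At depth $0$ there is one block, with $c_Q=J:=\lfloor P_1/2\rfloor$.
- A block $Q$ at depth $h<R$ is split into $c_Q$ blocks whose sizes differ by at most one.
- The $n_h$ blocks at depth $h\ge1$ are numbered $1,\dots,n_h$, and block $j$ receives $c_Q=An_h2^j$.

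To see that the splits are possible, we check that blocks at depth $h\ge1$ have size at least $p/P_h$. This holds for $h=1$. If it holds for $h$, then $n_h\le P_h$ and

$$2c_QP_h\le2AP_h^22^{P_h}\le e^{P_h}=P_{h+1}. \tag{2}$$

For $h<R$ this gives $|Q|\ge2c_Q$, and the children of $Q$ have size at least $|Q|/(2c_Q)\ge p/P_{h+1}$. Note also that $c_Q\ge4A$ for every block, and $n_h\ge4A$ for $h\ge1$.

The $s\times s$ Hartley matrix has entries $\cos(2\pi ij/s)+\sin(2\pi ij/s)$. Its columns are orthogonal with squared length $s$, and its squared entries are at most $2$. For each block $Q$ at depth $h$, place the Hartley columns of order $|Q|$ on the coordinates in $Q$ and multiply them by $A^{h/2}$. Let $Z_h$ be the resulting set of $p$ orthogonal vectors.

Put $\sigma_Q=A^h|Q|$ and $m_Q=A\sigma_Q/c_Q$. Let $\Sigma_h$ and $G_h$ be the diagonal matrices equal to $\sigma_Q$ and $m_Q$, respectively, on each block $Q$ at depth $h$. A child of $Q$ has size between $|Q|/(2c_Q)$ and $2|Q|/c_Q$. Therefore

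$$\sum_{z\in Z_h}zz^T=\Sigma_h,\qquad G_h\preceq\tfrac14\Sigma_h,\qquad \tfrac12G_h\preceq\Sigma_{h+1}\preceq2G_h\quad(h<R).$$

In particular, $\Sigma_0=pI$ and all the vectors have squared length at most $p$. Set $M_0=G_R$ and $D_h=M_0+\sum_{i=h+1}^R\Sigma_i$. Downward induction on $h$ gives

$$\tfrac12G_h\preceq D_h\preceq4G_h. \tag{3}$$

**Lemma 1.** *Let $1\le h\le R$ and $M=E+\sum_{z\in Z_h}w_zzz^T$, where $G_h/16\preceq E\preceq8G_h$. Suppose that each $w_z$ is either zero or at least $1/2$, and that some $w_z$ is zero. Among the vectors in $Z_0,\dots,Z_R$ and the columns of $M_0^{1/2}$, the maximum of $z^TM^{-1}z$ is at least $A$. It is attained only at vectors $z\in Z_h$ with $w_z=0$.*

*Proof.* Let $Q$ be the depth-$h$ block with the largest number $j$ that contains a vector $z$ of weight zero, and write $c=c_Q$. This $z$ is an eigenvector, with eigenvalue $8m_Q$, of the matrix $8G_h+\sum_{z'\in Z_h}w_{z'}z'z'^T\succeq M$. Its leverage is therefore at least

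$$\frac{\sigma_Q}{8m_Q}=\frac c{8A}\ge\frac{n_h}4\ge A.$$

A vector in $Z_h$ of positive weight has leverage at most $2$. A deeper vector, or a column of $M_0^{1/2}$, satisfies $zz^T\preceq D_h\preceq64E$, so its leverage is at most $64$.

A shallower vector has squared entries at most $2A^{h-1}$. The matrix $M$ dominates the diagonal matrix equal to $m_{Q'}/16$ on the blocks $Q'$ numbered at most $j$, and to $\sigma_{Q'}/2$ on the others. The numbers $c_{Q'}$ of the first group sum to at most $2c$. Using $2n_h\le c/A$, the leverage of a shallower vector is at most

$$2A^{h-1}\Big(\frac{32c}{A^{h+1}}+\frac{2n_h}{A^h}\Big)\le\frac{66c}{A^2}<\frac c{8A}.\qquad∎$$

Take as the pool $Z_1,\dots,Z_R$ and any number of copies of $Z_0$. By (3) and Lemma 1, every $1$-greedy selection takes all of $Z_R$, then all of $Z_{R-1}$, and so on down to $Z_1$. Consequently

$$M_{Rp}=D_0\preceq\frac{4A}J\,pI\preceq pI,\qquad(\det M_{Rp+s})^{1/p}\le\frac{\operatorname{tr}M_{Rp+s}}p\le p+s\quad(s\ge0). \tag{4}$$

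In contrast, a set $O$ consisting of $r$ copies of $Z_0$ has $\{\det M(O)\}^{1/p}>rp$.

### 4.2 A pool with two variables

Let $L=k/0.7$ and $M_0=\operatorname{diag}(1,L)$. The pool contains $2k$ copies of each of $(\sqrt5/2,0)^T$, $(1,1)^T$ and $(1,-1)^T$. Taking $\lfloor k/2\rfloor$ copies of each of the last two vectors gives determinant $1.19L^2+O(L)$.

While $M_t=\operatorname{diag}(m,L)$, the first vector has strictly the largest leverage if $5/(4m)>1/m+1/L$, that is, if $m<L/4$. So the D-criterion begins with $L/5+O(1)$ copies of it.

After $n=\lfloor1.04k\rfloor=0.728L+O(1)$ steps, the number $b$ of other vectors selected is at most $0.528L+O(1)$. The determinant is at most the product of the diagonal entries, which is $(1+5n/4-b/4)(L+b)$. For large $k$ this product increases in $b\in[0,n]$. Hence

$$\det M_n\le0.778\times1.528\,L^2+O(L)\le1.189L^2+O(L). \tag{5}$$

## 5 Conclusion

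We have compared the sequential D-criterion with the best subjects in an arbitrary finite pool. Its worst-case label cost is $q\log^*q+O(k)$, and Theorem 2 gives the order of its worst D-efficiency at every multiple of the dimension. The upper bounds on the number of labels allow inexact maximization, so they also cover estimated logistic weights and threshold shortlists under (A1) and (A2).

We have not determined the exact constant for very large samples. For fixed $p\ge2$, the upper limit of $W(k,p)/k$ lies between $1.04$ and $2\log2$. Finding its value, and treating shortlists defined by ranks, are left for future study.

## Appendix A

Write $c_\theta=\log(2e/\theta)$. For a comparison set $O$ with $|O|\le k$, put $B_t=\sum_{i\in O\setminus S_t}z_iz_i^T$.

We begin with a numerical inequality. The weights $j$ in its proof come from the classical proof of Carleman's inequality.

**Lemma 2.** *Let $\lambda_1,\dots,\lambda_q\ge0$, and suppose that*

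$$0\le\delta\le\frac1q\sum_{j=1}^q\log(1+\lambda_j),\qquad\Gamma\ge\frac1q\sum_{j=1}^q\log\Big(1+\frac\theta q\sum_{i=j}^q\lambda_i\Big).$$

*Then $\delta-\Gamma\le\min\{\log(q/\theta),\ \log(1+\delta)+c_\theta\}$.*

*Proof.* The first bound follows from $1+\lambda_j\le(q/\theta)(1+\theta\lambda_j/q)$.

For the second we may assume $\Gamma\le\delta$. Put

$$u_j=1+\frac\theta q\sum_{i=j}^q(1+\lambda_i),\qquad u_{q+1}=1,\qquad y_j=\log\frac{u_j}{u_{j+1}},\qquad U=\frac1q\sum_{j=1}^q\log u_j.$$

Then $U\le\Gamma+\log2$ and $\sum_jjy_j=qU$. The arithmetic–geometric mean inequality and $q!\ge(q/e)^q$ give $(\prod_jqy_j)^{1/q}\le eU$. Also,

$$1+\lambda_j=\frac q\theta(u_j-u_{j+1})\le\frac q\theta\,u_jy_j.$$

Taking logarithms and averaging over $j$, we obtain

$$\delta\le U+\log(eU/\theta)\le\Gamma+c_\theta+\log(1+\Gamma)\le\Gamma+c_\theta+\log(1+\delta).\qquad∎$$

We shall iterate this bound. Let $x\ge1$ and $c\ge\log(2e)$. If nonnegative numbers $\delta_r$ satisfy $\delta_1\le\log x+2c$ and $\delta_{r+1}\le\log(1+\delta_r)+c$, then

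$$\delta_r\le\log L_{r-1}(x)+2c\quad\text{for all }r\ge1. \tag{6}$$

Indeed, (6) at $r$ gives $1+\delta_r\le(2+2c)L_r(x)\le e^cL_r(x)$, which gives (6) at $r+1$.

**Lemma 3.** *Let $|O|\le k$ and $q=\min(k,p)$. For every $\theta$-greedy selection and every integer $r\ge1$,*

$$f(O)-f(S_{rq})\le q\{\log(k/q)+\log L_{r-1}(q)+2c_\theta\}.$$

*Proof.* For $r\ge0$, let

$$\delta_r=\frac1q\Big[\log\det\Big(M_0+\frac qkB_0\Big)-f(S_{rq})\Big]_+.$$

Fix $t=rq$ and change coordinates so that $M_t=I$. This changes neither leverages nor differences of log-determinants. The matrix $(q/k)B_t$ has rank at most $q$. Let $\lambda_1\ge\dots\ge\lambda_q$ be its largest eigenvalues. Since $q\le k$, we have $M_0+(q/k)B_0\preceq M_t+(q/k)B_t$. Thus $\delta_r\le q^{-1}\sum_j\log(1+\lambda_j)$.

For $1\le j\le q$, let $\Pi_j$ project onto the orthogonal complement of the next $j-1$ selected vectors. Then $M_{t+j-1}^{-1}\succeq\Pi_j$. Moreover, $\Pi_j$ annihilates every vector removed from $B_t$ during those steps. By Ky Fan's principle,

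$$k\,g_{t+j-1}\ge\operatorname{tr}(M_{t+j-1}^{-1}B_{t+j-1})\ge\operatorname{tr}(\Pi_jB_t)\ge\frac kq\sum_{i=j}^q\lambda_i.$$

Hence Lemma 2 applies with $\delta=\delta_r$ and $\Gamma=\{f(S_{t+q})-f(S_t)\}/q$. Since $\delta_{r+1}\le(\delta_r-\Gamma)_+$, we get

$$\delta_1\le\log(q/\theta),\qquad\delta_{r+1}\le\log(1+\delta_r)+c_\theta.$$

Now use (6) with $x=q$. Finally, $B_0$ has rank at most $q$, so $f(O)\le\log\det\{M_0+(q/k)B_0\}+q\log(k/q)$. ∎

The next lemma closes the remaining gap. Its idea is that each selected subject either adds information that $O$ lacks or reduces what the rest of $O$ can still offer.

**Lemma 4.** *Let $|O|\le k$. If a $\theta$-greedy selection has $g_{t_0}\le\eta$, then $f(S_{t_0+n})\ge f(O)$ for all $n\ge(2\log2+\eta)k/\theta$.*

*Proof.* Absorbing $S_{t_0}$ into $M_0$ can only increase the target, so we may take $t_0=0$. Put $\gamma=g_n$. If $\gamma=0$, all unselected vectors vanish and the claim is clear. Assume $\gamma>0$.

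Define

$$s(v)=1-\sqrt{(1-1/v)_+},\qquad\psi(u)=\int_0^us(v)^2\,dv.$$

The function $s$ is nonincreasing, equals $1$ on $(0,1]$, and satisfies $2s(v)-s(v)^2=1/v$ for $v\ge1$. The substitution $w=\sqrt{1-1/v}$ gives

$$\psi(\infty)=1+\int_0^1\frac{2w}{(1+w)^2}\,dw=2\log2.$$

Put

$$F_t=\log\det(M_t+B_t),\qquad\Lambda_t=\operatorname{tr}(M_t^{-1}B_t),\qquad\Psi_t=\sum_{i\in O\setminus S_t}\gamma\,\psi\big(\ell_t(z_i)/\gamma\big).$$

We claim that, for $t<n$,

$$(1+\eta)(F_{t+1}-F_t)+\Psi_t-\Psi_{t+1}\ge\theta\gamma. \tag{7}$$

Let $z$ be the vector selected at this step and $\ell=\ell_t(z)$. Then $\theta\gamma\le\theta g_t\le\ell\le\eta$.

Suppose first that the selected subject belongs to $O$. Then $F_{t+1}=F_t$. Its term, which is at least $\gamma\psi(\theta)=\theta\gamma$, leaves $\Psi_t$, and no other term increases. So (7) holds.

Otherwise $B_{t+1}=B_t$. By the Sherman–Morrison formula,

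$$\Delta:=\Lambda_t-\Lambda_{t+1}=\frac{z^TM_t^{-1}B_tM_t^{-1}z}{1+\ell}.$$

Let $\ell'=z^T(M_t+B_t)^{-1}z$. The Cauchy–Schwarz inequality gives

$$\ell^2\le\ell'\,z^TM_t^{-1}(M_t+B_t)M_t^{-1}z=\ell'\{\ell+(1+\ell)\Delta\}.$$

It follows that

$$F_{t+1}-F_t=\log(1+\ell')\ge\frac{\ell'}{1+\ell'}\ge\frac{\ell^2}{(1+\ell)(\ell+\Delta)}.$$

With $s=s(g_t/\gamma)$, we obtain

$$(1+\eta)(F_{t+1}-F_t)\ge\frac{\ell^2}{\ell+\Delta}\ge2s\ell-s^2(\ell+\Delta)=\frac{\gamma\ell}{g_t}-s^2\Delta\ge\theta\gamma-s^2\Delta.$$

All leverages appearing in $\Psi_t$ are at most $g_t$, and $\psi'\ge s^2$ on $(0,g_t/\gamma]$. Hence $\Psi_t-\Psi_{t+1}\ge s^2\Delta$, which proves (7).

At the two ends we have

$$F_0=f(O),\qquad\Psi_0\le(2\log2)k\gamma,\qquad\Psi_n=\Lambda_n\le k\gamma,\qquad F_n\le f(S_n)+\Lambda_n.$$

Summing (7) therefore gives

$$(1+\eta)\{f(S_n)-f(O)\}\ge n\theta\gamma-\Psi_0-\eta\Lambda_n\ge\gamma\{n\theta-(2\log2+\eta)k\}\ge0.\qquad∎$$

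**Proof of Theorem 1.** (i) Put $\kappa=\log(ek/q)$ and $\eta=\sqrt{q\kappa/k}\le1$. By Lemma 3, after $q(\log^*q+1)$ steps the gap to $f(O)$ is at most $2c_\theta q\kappa$.

Each further step with $g_t>\eta$ gains at least $\log(1+\theta\eta)\ge\theta\eta/2$. So after another $\lceil4c_\theta q\kappa/(\theta\eta)\rceil$ steps, either the gap is closed or $g_t\le\eta$. In the latter case, Lemma 4 closes it within $\lceil(2\log2+\eta)k/\theta\rceil$ more steps.

We have $q\kappa/\eta=\eta k=\sqrt{kq\kappa}$ and $q+2\le3\sqrt{kq\kappa}$. The total number of steps is thus at most

$$q\log^*q+\theta^{-1}\{(2\log2)k+(4c_\theta+4)\sqrt{kq\kappa}\}=n_\theta(k,p).$$

(ii) Adding unused coordinates shows that $W(k,p)$ is nondecreasing in $p$. We may therefore assume $p=q\le k$. A pool of identical nonzero vectors gives $W(k,p)\ge k$. This suffices if $p<8A$, because then $\log^*p\le3$.

Otherwise, let $R$ be the largest integer with $L_{R-1}(p)\ge8A$. Then $R\ge\log^*p-3$. Use Section 4.1 with $P_1=L_{R-1}(p)$ and $r=\lfloor k/p\rfloor$ copies of $Z_0$. By (4),

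$$W(k,p)>(R+r-1)p\ge p\log^*p+k-5p.$$

(iii) This follows from (5) and monotonicity in $p$. ∎

**Proof of Theorem 2.** In a set $O$ of $m>p$ subjects, some subject has leverage at most $p/m$ with respect to $M(O)$. Removing it multiplies the determinant by at least $1-p/m$. For $p\le k\le n$,

$$\prod_{m=k+1}^n\Big(1-\frac pm\Big)=\prod_{i=0}^{p-1}\frac{k-i}{n-i}\ge\Big(\frac{k-p}n\Big)^p.$$

Hence

$$\mathcal E(p,n)\ge\frac{k-p}n\quad\text{whenever }p\le k\le n\text{ and }W(k,p)\le n. \tag{8}$$

Part (ii) follows from (8) and Theorem 1(i), on taking $k=\lfloor bn\rfloor$ for any fixed $0<b<1/(2\log2)$.

For the lower bound in (i), Lemma 3 with $k=rp$ gives

$$\mathcal E(p,rp)\ge\frac1{4e^2\,r\,L_{r-1}(p)}.$$

This suffices when $s:=r-\log^*p<26$. If $s\ge26$, then $L_{r-1}(p)=1$. Using (1) and (8) with $k=p\lfloor s/13\rfloor$ gives $\mathcal E(p,rp)\ge s/(52r)$.

For the upper bound there are three cases. In the first two we use Section 4.1 with $r$ copies of $Z_0$.

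- If $L_{r-1}(p)\ge8A$, take $R=r$ and $P_1=L_{r-1}(p)$. By (4), the efficiency is at most $4A/(Jr)\le12A/\{rL_{r-1}(p)\}$.
- If $L_{r-1}(p)<8A\le p$, take $R$ and $P_1$ as in the proof of Theorem 1(ii). Then $R<r$. By (4), the efficiency is at most $(1+r-R)/r\le(4+r-\log^*p)/r$.
- If $p<8A$, the expression in the theorem is bounded below by an absolute constant, and $\mathrm{Eff}_n\le1$. ∎

**Proof of Corollary 2.** Put $t_1=p(\log^*p+1)$. For $n\ge t_1$, Lemma 3 with $O=S_n$ gives

$$(n-t_1)\log(1+\theta g_n)\le p\{\log(n/p)+2c_\theta\}.$$

Thus $g_{Kt_1}\le1$ for every sufficiently large integer $K$, depending only on $\theta$.

Suppose next that $g_t\le u\le1$, and let $m=\lceil Kp/u\rceil$. By the arithmetic–geometric mean inequality,

$$\tfrac12m\theta g_{t+m}\le f(S_{t+m})-f(S_t)\le p\log(1+mu/p).$$

For large $K$ this gives $g_{t+m}\le u/2$. Summing over the successive halvings shows that $g_n\le\epsilon/k$ once $n\ge C_\theta p(\log^*p+k/\epsilon)$. Then

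$$M(O)\preceq M_n+B_n\preceq(1+kg_n)M_n\preceq(1+\epsilon)M_n.\qquad∎$$

**Proof of Theorem 3.** Let $V^*$ maximize the determinant over the convex hull of the $z_iz_i^T$, and put $e_t=\bar g_t/p-1$. Two standard estimates (Khachiyan, 1996) are

$$\log\frac{\det V^*}{\det V_t}\le p\log(1+e_t),\qquad\log\frac{\det V_{t+1}}{\det V_t}\ge\log(1+e_t)-\frac{e_t}{1+e_t}. \tag{9}$$

The first follows from $\operatorname{tr}(V_t^{-1}V^*)\le\bar g_t$. The second follows from $\det V_{t+1}/\det V_t=(1-a_t)^{p-1}(1+e_t)$. While $e_t>1$, we have $1/(2p)\le a_t\le1/p$. A product of at most $p$ such factors $1-a_t$ lies in $[1/4,1]$.

*Upper bound.* Consider $p$ consecutive iterations, starting at $t$, in each of which $e_s>1$. Change coordinates so that $V_t=I$, and let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $V^*$. The current gap per variable is $\delta=p^{-1}\sum_i\log\lambda_i\ge0$.

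Write $V_{t+j}=\pi_jH_j$, where $\pi_j=\prod_{i<j}(1-a_{t+i})$. Then $H_0=I$ and $H_j=H_{j-1}+wzz^T$, where $w\ge1/(2p)$ and $z$ maximizes $z^TH_{j-1}^{-1}z$. The projection argument in Lemma 3 gives

$$z^TH_{j-1}^{-1}z\ge\operatorname{tr}(H_{j-1}^{-1}V^*)\ge\sum_{i=j}^p\lambda_i.$$

Apply Lemma 2 with $q=p$, $\theta=1/2$ and $\Gamma=p^{-1}\log\det H_p$. The new gap per variable is

$$\delta-\Gamma-\log\pi_p\le\log(1+\delta)+\log(16e).$$

The initial gap per variable is at most $\log T$, because $V^*\preceq TV_0$. By (6), after $p\log^*T$ iterations either $e_t\le1$ has occurred or this gap is at most $2\log(16e)$. By (9), each iteration with $e_t>1$ gains at least $\log2-1/2$. So $e_t\le1$ occurs within $O(p)$ further iterations.

Once $e_t\le u\le1$, the total gap is at most $pu$, and each later iteration with $e_s>u/2$ gains at least a constant times $u^2$. Thus $e_s\le u/2$ occurs within $O(p/u)$ iterations. Summing over $u=1,1/2,\dots$ down to $\epsilon$ proves the upper bound.

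*Lower bound.* If $L_1(p)<8A$, then $\log^*p\le4$ and there is nothing to prove. Otherwise let $R\ge1$ be the largest integer with $L_R(p)\ge8A$, so that $R\ge\log^*p-4$. Use Section 4.1 with $P_1=L_R(p)$. Then $P_{R+1}=p$, and (2) gives $M_0\succeq I/p$.

Let the pool consist of $Z_0,\dots,Z_R$ and $2p^2$ copies of each column of $M_0^{1/2}$. Then $2p^3\le T\le3p^3$ and $\sum_h\Sigma_h\preceq2pI\preceq2p^2M_0$. Hence

$$\tfrac23M_0\preceq pV_0\preceq2M_0.$$

We show by induction that the first $Rp$ iterations take $Z_R,\dots,Z_1$ in this order, each vector once, and always with $e_t>1$. Suppose that this has held so far, and that the algorithm has taken $j<p$ vectors of $Z_h$ since iteration $t=(R-h)p$.

The matrix $E=pV_t$ is a combination of $pV_0$ and the matrices $zz^T$ selected before iteration $t$, with coefficients at most $1$. If $h<R$, the coefficients of the vectors in $Z_{h+1}$ are at least $1/8$. If $h=R$, then $E\succeq\frac23G_R$. In both cases,

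$$G_h/16\preceq E\preceq2D_h\preceq8G_h.$$

Moreover, $pV_{t+j}/\pi_j=E+\sum w_zzz^T$, where the sum runs over the $j$ vectors taken from $Z_h$ and each $w_z\ge1/2$. By Lemma 1, the next vector is a new member of $Z_h$, and $\bar g_{t+j}\ge Ap>2p$. This completes the induction, so at least $Rp$ iterations are needed. ∎
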